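# The smoothed size of the Lagrange multiplier in two-stage robust optimization with binary uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian method of Subramanyam (2022) is exact once its multiplier is large enough. Lefebvre and Subramanyam (2024) showed that the closed-form multiplier $u-\ell$ can be too small, and their general replacement is exponentially large. We determine, up to logarithmic factors, the multiplier that is needed when the data are slightly noisy. Suppose that the first-stage decisions are binary, and that Gaussian noise of standard deviation $\sigma$ is added to the $k$ constraints containing uncertain parameters. Then it suffices, with high probability, to multiply $u-\ell$ by about $\sqrt{k}\,N\|H\|/\sigma$. Here $N$ counts the first-stage variables and uncertain parameters, and $\|H\|$ is the largest coefficient of an uncertain parameter. The recourse matrix is arbitrary and the recourse may be mixed-integer. We give a matching lower bound. We also show that exponentially large multipliers remain necessary if only the right-hand side is perturbed, or if one first-stage variable is continuous.

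## 1 Introduction

Subramanyam (2022) solves two-stage robust problems with binary uncertainty by moving the uncertain parameters into the objective with a single Lagrange multiplier. The proposed value of this multiplier was $u-\ell$, the difference between an upper and a lower bound on the cost. Lefebvre and Subramanyam (2024), henceforth LS, give a counterexample to this formula and restore it under total unimodularity. For more general integer data they give a valid multiplier that grows factorially with the dimension. Their experiments are far more favorable: the multipliers computed by the uncorrected method were optimal in 377 of 378 instances.

LS read this as a sign that their structural conditions can be weakened. We ask instead whether instances that need a large multiplier are fragile. By what factor must $u-\ell$ be increased if the instance has no special structure, but its data carry a little noise? After fixing the model in Section 2, we show in Section 3 that the most obvious versions of this question have negative answers. Our main result, in Section 4, is that for a binary first stage the factor is nearly linear in the number of first-stage variables and uncertain parameters. It does not depend on the number or type of the recourse variables, or on the recourse matrix. Section 5.1 shows that the bound is tight up to logarithms. Section 5.2 improves it for continuous recourse, and Section 5.3 applies it to the *ex post* check of LS.

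Our framework is the smoothed analysis of Spielman and Teng (2004). The closest results that we know concern a single level of optimization. Beier and Vöcking (2006) and Röglin and Vöcking (2007) show that the optimum of a perturbed integer program is unlikely to lie near a perturbed constraint. Their work extends the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Dunagan, Spielman and Teng (2011) bound the condition number of a perturbed linear program, and Friedlander (2026) studies smoothed stability radii over 0/1 polytopes. Loff and Skomra (2024) treat two-player games on graphs, with an independent perturbation on every arc. Our problem has three levels, and exponentially many recourse problems share the same few random coefficients. The main new tool is an isolation lemma for dependent coefficients (Lemma 3), which makes the dimensions of the two outer levels add rather than multiply.

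## 2 Background

We use the notation of LS. The two-stage problem is

$$
V=\inf_{x\in\mathcal X}\max_{\xi\in\Xi}\mathcal Q(x,\xi),\qquad
\mathcal Q(x,\xi)=\inf_{y\in\mathcal Y}\left\{c(\xi)^\top x+d(\xi)^\top y:\ Tx+Wy\ge h_0+H\xi\right\}.
\tag{$\mathcal P$}
$$

Here $\mathcal X\subseteq\mathbb R^{n_1}$, $\Xi\subseteq\{0,1\}^{n_p}$ and $\mathcal Y\subseteq\mathbb R^{n_2}$ are nonempty, and an infeasible minimization problem has value $+\infty$. The Lagrangian is

$$
\mathcal L(x,\xi,\lambda)=\inf_{y\in\mathcal Y,\ z\in[0,1]^{n_p}}\left\{c(\xi)^\top x+d(\xi)^\top y+\lambda\|z-\xi\|_1:\ Tx+Wy\ge h_0+Hz\right\}.
$$

For binary $\xi$, the term $\|z-\xi\|_1$ equals the penalty $\phi(z,\xi)$ of LS. Define

$$
F(\lambda)=\inf_{x\in\mathcal X}\max_{\xi\in\Xi}\mathcal L(x,\xi,\lambda).
$$

Then $F$ is nondecreasing and $F(\lambda)\le V$. We call $\lambda$ *optimal* if $F(\lambda)=V$. This is the property established in Theorem 3 of LS. When $\mathcal X$ is a single point, it is the property in their Theorem 1.

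Throughout, $\ell$ is a finite lower bound on $c(\xi)^\top x+d(\xi)^\top y$ over $\mathcal X\times\Xi\times\mathcal Y$. We write $\|H\|$ for the largest absolute entry of $H$, and we set

$$
N=n_1+n_p+1 .
$$

**The perturbation.** Start from an arbitrary nominal instance. Let $I$ be a set of $k\ge1$ constraints that includes every constraint in which $\xi$ appears. Add an independent Gaussian variable with mean zero and variance $\sigma^2$ to every entry of $h_0$, $T$ and $H$ in the rows of $I$. All other data, including $W$, the costs and the three sets, stay fixed.

For numbers $u>\ell$, $\gamma>0$ and $\lambda>0$ that are fixed in advance, we study the event

$$
\mathcal E=\left\{V\le u,\ \ \|H\|\le\gamma,\ \ F(\lambda)<V\right\}.
$$

This is the event that the bounds $u$ and $\gamma$ are valid, but $\lambda$ is not optimal. The condition on $H$ is mild. With probability at least $1-\delta$, the perturbation increases $\|H\|$ by at most $\sigma\sqrt{2\ln(2kn_p/\delta)}$.

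## 3 Counterexamples

A large multiplier is needed when a small relaxation of the constraints causes a large drop in cost. One might expect a random right-hand side to rule this out. It does not, because either player can steer toward such a drop.

Consider first a problem with no first stage, with $\Xi=\{(\xi_0,\dots,\xi_n)\in\{0,1\}^{n+1}:\xi_0=0\}$, and with

$$
\mathcal Q(\xi)=\min_{y\in\{0,1\}}\Big\{\Big(1+\sum_{j=1}^n2^{-j}\xi_j\Big)y:\ \ y\ge t-w^\top\xi\Big\}.
\tag{1}
$$

Suppose that $w_0\ge1/2$, that $t-w^\top\xi\le1$ on $\Xi$, and that some $\xi\in\Xi$ satisfies $w^\top\xi<t$. Let $\xi^*$ be the lexicographically largest such $\xi$, and let $S=t-w^\top\xi^*$ be its slack. Then $\xi^*$ is the unique worst case and $1\le V<2$, so we may take $\ell=0$ and $u=2$.

If $S\le1/2$, we can raise the zeroth coordinate of $z=\xi^*$ to $S/w_0$. This makes $y=0$ feasible at a penalty of at most $2\lambda S$. Hence

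$$
\text{a multiplier }\lambda\ge1\text{ with }2\lambda S<1\text{ is not optimal.}
\tag{2}
$$

**Example 1 (No noise in $H$).** In (1), let $n\ge2$ and $w_j=2^{-j}$ for $j=0,\dots,n$. Then $S\le2^{-n}$ for every $t\in(0,1]$. However $t$ is distributed on this interval, every optimal multiplier is at least $2^{n-1}$.

**Example 2 (No noise in $T$, or a continuous first stage).** Let $\Xi=\{0,1\}$ and

$$
\mathcal Q(x,\xi)=\min_{y\ge0}\left\{-p^\top x-\xi+My:\ \ y\ge w^\top x-t-a(1-\xi)\right\}.
$$

The term $-\xi$ is the cost of a recourse variable fixed to one. Assume that $a\ge1$, $t\in[0,1/2]$, $0\in\mathcal X$, and $p^\top x\le1$ on $\mathcal X$. We may take $\ell=-2$, and $x=0$ shows that $V\le u=0$. An optimal $x^*$ therefore satisfies

$$
w^\top x^*\le t+2/M\qquad\text{and}\qquad V\ge\mathcal Q(x^*,0)\ge-p^\top x^*.
$$

Now let $\lambda\ge1$ and let $x\in\mathcal X$ satisfy $w^\top x\le t+1/\lambda$. Take $y=0$, with $z=0$ if $\xi=0$ and $z=1-1/\lambda$ if $\xi=1$. This gives $F(\lambda)\le-p^\top x$. We use these facts in two cases.

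1. Let $\mathcal X=\{0,1\}^n$ with $n\ge3$, let $p_j=w_j=2^{-j}$, and let $M=2^{n+1}$. Some $x$ has $w^\top x\in(t+2^{-n},\,t+2^{1-n}]$. Hence $\lambda=2^{n-1}$ is not optimal, for any admissible $t$ and $a$. Small noise in $h_0$ and $H$ does not help.
2. Let $\mathcal X=[0,1]$, $p=1$, $w\in[1,2]$ and $M>4$. For $2\le\lambda<M/2$, the point $x=(t+1/\lambda)/w$ shows that $\lambda$ is not optimal. This holds on a full-dimensional box of values $(t,a,w)$. Small noise in $h_0$, $T$ and $H$ together does not help, and $M$ can be exponential in the input size.

**Example 3 (One multiplier for all first-stage decisions).** Let $\mathcal X=\{0,1\}^n$, $\Xi=\{0\}$ and

$$
\mathcal Q(x,\xi)=\min_{y\in\{0,1\}}\{y:\ y\ge t-w^\top x-w_0\xi\}.
$$

Perturb the nominal values $t=0$, $w=0$, $w_0=1$ with $\sigma\le1/10$. Lueker (1998) proves that, for $n$ independent uniform variables on $[-1,1]$, with probability $1-o(1)$ every point of $[-1/2,1/2]$ is within $e^{-\Omega(n)}$ of a subset sum.

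Our Gaussian is a mixture in which the uniform distribution on $[-\sigma,\sigma]$ has weight above $0.48$. Also $|t|\le\sigma/4$ with probability above $0.19$. So for large $n$, with probability at least $1/6$, we have $w_0\ge1/2$ and some $x$ satisfies $0<t-w^\top x\le\sigma e^{-\Omega(n)}$. For this $x$ we have $\mathcal Q(x,0)=1$, while $\mathcal L(x,0,\lambda)<1$ unless $\lambda\ge e^{\Omega(n)}$.

## 4 A Nearly Linear Bound

Example 3 shows that bad pairs $(x,\xi)$ survive the perturbation. The next theorem shows that they are unlikely to affect the optimal value.

**Theorem 1.** *Suppose that $\mathcal X\subseteq\{0,1\}^{n_1}$ and that problem $\mathcal P$ is perturbed as in Section 2. Then*

$$
\Pr[\mathcal E]\le C\,\sqrt k\,N\ln^5(2N)\,\frac{\gamma\,(u-\ell)}{\sigma\lambda},
$$

*where $C$ is an absolute constant. In particular, $\Pr[\mathcal E]\le\delta$ for*

$$
\lambda=\frac{C\sqrt k\,N\ln^5(2N)\,\gamma}{\sigma\delta}\,(u-\ell).
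$$

We first describe the idea. For one fixed pair $(x,\xi)$, the Lagrangian is exact outside a small set of right-hand sides (Lemma 1). The difficulty is that both players choose after seeing the noise. In particular, conditioning on the choice of $x$ makes the coefficients of $\xi$ dependent. We show that this conditioning can be absorbed into a density whose logarithm varies at most like the square root of the $\ell_1$-distance (Lemma 2). Under any such density, the worst-case $\xi$ usually wins by a margin that is nearly independent of the dimension (Lemma 3). This margin leaves room to move the right-hand side without changing the worst case, so the small set is rarely hit.

### 4.1 Three Lemmas

The first lemma is a form of Riesz's rising sun lemma.

**Lemma 1.** *Let $q:\mathbb R\to[\ell,u]$ be nondecreasing, let $\kappa>0$, and let $g(b)=\inf_{r\ge0}\{q(b-r)+\kappa r\}$. Then $g$ is nondecreasing, $\ell\le g\le q$, and the set $\{b:g(b)<q(b)\}$ has measure at most $(u-\ell)/\kappa$.*

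*Proof.* The first two claims are immediate. Suppose that $g(b)<q(b)$ and $0<h<(q(b)-g(b))/\kappa$. In the definition of $g(b+h)$, the terms with $r\ge h$ have infimum $g(b)+\kappa h$. The terms with $r<h$ are at least $q(b)$. Hence $g(b+h)=g(b)+\kappa h$, and $g$ has right derivative $\kappa$ at $b$. Since $g$ is nondecreasing with values in $[\ell,u]$, it is differentiable almost everywhere and $\int g'\le u-\ell$. The bound follows. ∎

For the rest of this section, $\mathcal X\subseteq\{0,1\}^{n_1}$. Let $f$ be the standard Gaussian density on $\mathbb R^N$. For $\omega=(\omega_0,\omega_1,\omega_2)\in\mathbb R\times\mathbb R^{n_1}\times\mathbb R^{n_p}$, define

$$
b_{x\xi}(\omega)=\omega_0+\omega_1^\top x+\omega_2^\top\xi .
$$

This function is linear and satisfies $|b_{x\xi}(\omega)|\le\|\omega\|_1$. We fix total orders on $\mathcal X$ and $\Xi$ to break ties.

We call a nonnegative function $\rho$ on a Euclidean space *$A$-regular* if

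$$
\rho(v')\ge\rho(v)\exp\left(-\sqrt{A\|v-v'\|_1}\right)\qquad\text{for all }v,v'.
$$

The next proof translates the noise toward the winning solution, as in Ta-Shma's (2015) proof of the isolation lemma. Square-root exponents like the one in (3) also arise in counts of near-optimal solutions of random integer programs (Borst et al., 2023).

**Lemma 2.** *Let $g_{x\xi}:\mathbb R\to\mathbb R$ be nondecreasing for all $x\in\mathcal X$ and $\xi\in\Xi$. Let $\Omega_x$ be the set of $\omega$ for which $x$ is the first minimizer of $\max_\xi g_{x\xi}(b_{x\xi}(\omega))$. Let $A=144N\ln(2N+1)$. Then there are $A$-regular functions $\rho_x$ on $\mathbb R^N$ such that $\rho_x\ge f$ on $\Omega_x$ and $\sum_x\int\rho_x\le5$.*

*Proof.* With the convention that an empty supremum is zero, define

$$
\rho_x(\omega)=\sup_{\omega'\in\Omega_x}f(\omega')\exp\left(-\sqrt{A\|\omega-\omega'\|_1}\right).
$$

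This function dominates $f$ on $\Omega_x$. It is $A$-regular because $\sqrt{A\|\omega-\omega'\|_1}$ is a metric. For $\Delta>0$, let

$$
f_x^\Delta(\omega)=\sup\{f(\omega'):\ \omega'\in\Omega_x,\ \|\omega'-\omega\|_1<\Delta\}.
$$

We claim that

$$
\sum_x\int f_x^\Delta\le\exp\left(\tfrac12\sqrt{A\Delta}\right).
\tag{3}
$$

Since $\rho_x\le\sum_{i\ge1}e^{1-i}f_x^{i^2/A}$, the claim gives $\sum_x\int\rho_x\le\sum_{i\ge1}e^{1-i/2}<5$.

To prove (3), fix $\alpha>0$. Let $\mathbf e$ be the vector of ones and put $D_x=\alpha(\|x\|_1,\ \mathbf e-2x,\ 0)$. Then $b_{x'\xi}(D_x)=\alpha\|x'-x\|_1$ for all $x'$ and $\xi$. We fix $\omega$ and bound $\sum_xf_x^\Delta(\omega-D_x)$.

We first count the positive terms. Suppose that those of $x$ and $x'$ are positive. Then there are $\omega'\in\Omega_x$ and $\omega''\in\Omega_{x'}$ with

$$
\omega''-\omega'=D_x-D_{x'}+\zeta,\qquad\|\zeta\|_1<2\Delta .
$$

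Assume that $\alpha\|x-x'\|_1\ge2\Delta$. Moving from $\omega'$ to $\omega''$ then lowers every $b_{x\xi}$ and raises every $b_{x'\xi}$. So $x$ is still preferred to $x'$ at $\omega''$, which contradicts $\omega''\in\Omega_{x'}$. All positive terms therefore lie in one Hamming ball of radius $2\Delta/\alpha$, and there are at most $(n_1+1)^{2\Delta/\alpha}$ of them.

Next we bound each term. Let $\|\omega'-(\omega-D_x)\|_1<\Delta$. Round each coordinate of this difference toward zero to a multiple of $\alpha$. This gives $\omega'=\omega+\alpha a+\zeta$, where $a\in\mathbb Z^N$ has $\|a\|_1\le\Delta/\alpha$, and $\zeta$ lies in the box

$$
Z=[-N\alpha,N\alpha]\times[-2\alpha,2\alpha]^{N-1}.
$$

There are at most $(2N+1)^{\Delta/\alpha}$ such vectors $a$. With $f^*(\omega)=\max_{\zeta\in Z}f(\omega+\zeta)$, each term is at most $\sum_af^*(\omega+\alpha a)$.

In one dimension, maximizing the Gaussian density over shifts in $[-r,r]$ gives a function with integral $1+2r/\sqrt{2\pi}\le e^r$. Hence $\int f^*\le e^{3N\alpha}$. Integrating over $\omega$ yields

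$$
\sum_x\int f_x^\Delta\le\exp\left(3N\alpha+\frac{3\Delta}{\alpha}\ln(2N+1)\right).
$$

The choice $\alpha=\sqrt{\Delta\ln(2N+1)/N}$ gives (3). ∎

The third lemma is the main step. It says that a regular density cannot concentrate near the boundary of a polyhedron with 0/1 normals. The number of facets does not enter, and the dimension enters only through its logarithm.

**Lemma 3.** *Let $\mathcal N\subseteq\{0,1\}^n\setminus\{0\}$, let $\psi_\nu\in\mathbb R$ for $\nu\in\mathcal N$, and let*

$$
P(\eta)=\{v\in\mathbb R^n:\ \nu^\top v>\psi_\nu+\eta\ \text{ for all }\nu\in\mathcal N\}.
$$

*Let $\rho$ be integrable and $A$-regular for some $A>0$, and let $J\ge\log_2n+6$ be an integer. Then*

$$
\int_{P(\eta)}\rho\ \ge\ \frac12\int_{P(0)}\rho\qquad\text{for }\eta=\frac1{10AJ^4}.
$$

*Proof.* If $\rho$ vanishes at one point, it vanishes everywhere. So assume that $\rho>0$, and let $Y$ be a random point of $P(0)$ with density proportional to $\rho$.

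For $p=1,2,4,\dots$, let $\mathcal N_p=\{\nu\in\mathcal N:p/2<\|\nu\|_1\le p\}$. At most $J$ of these classes are nonempty. Fix $p$ and define

$$
s_j(v)=\min\{\nu^\top v-\psi_\nu:\ \nu\in\mathcal N_p,\ \nu_j=1\},\qquad
K(v,r)=\frac1p\,\big|\{j:s_j(v)\le r\}\big|,
$$

where an empty minimum is $+\infty$. Let $\mu(r)=\mathbb E\,K(Y,r)$. We will show that for every $r>0$,

$$
\frac{\mu(r)}r\le\Big(1+\frac1J\Big)\frac{\mu(2r)}{2r}+\frac{AJ^2}2 .
\tag{4}
$$

*Step 1: a map of $P(0)$ into itself.* Let $\theta=1/(2J)$ and define $\Phi:\mathbb R^n\to\mathbb R^n$ by

$$
\Phi(v)_j=v_j+\frac\theta p\max\big\{0,\ \min\{s_j(v),\ 2r-s_j(v)\}\big\}.
$$

This map is continuous and piecewise affine. Each finite $s_j$ is $p$-Lipschitz in the maximum norm. Hence $\Phi-\mathrm{id}$ is $\theta$-Lipschitz in that norm, and $\Phi$ is injective. Since $\Phi(v)\ge v$, it maps $P(0)$ into $P(0)$. Moreover,

$$
\|\Phi(v)-v\|_1\le\theta r\,K(v,2r).
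\tag{5}
$$

*Step 2: its Jacobian.* At almost every $v\in P(0)$, the Jacobian matrix of $\Phi$ is $\mathrm{Id}+R$, with $R$ as follows. Let $\nu(j)$ attain the minimum in $s_j(v)$. Row $j$ of $R$ is $(\theta/p)\nu(j)^\top$ if $s_j(v)<r$, is $-(\theta/p)\nu(j)^\top$ if $r<s_j(v)<2r$, and is zero otherwise. Because $\nu(j)_j=1$,

$$
\operatorname{tr}R=\theta\big(2K(v,r)-K(v,2r)\big).
$$

Every entry of $R$ has absolute value at most $\theta/p$, and every row has $\ell_1$-norm at most $\theta$. Thus $|(R^i)_{jj}|\le\theta^i/p$ for $i\ge1$, and this entry is zero if row $j$ of $R$ is zero. It follows that $|\operatorname{tr}R^i|\le\theta^iK(v,2r)$. Since $\sum_{i\ge2}\theta^i/i\le\theta^2$, we obtain

$$
\ln\det(\mathrm{Id}+R)=\sum_{i\ge1}\frac{(-1)^{i+1}}i\operatorname{tr}R^i\ \ge\ 2\theta K(v,r)-(\theta+\theta^2)K(v,2r).
\tag{6}
$$

*Step 3: change of variables.* By Step 1,

$$
\mathbb E\left[\frac{\rho(\Phi(Y))}{\rho(Y)}\det(\mathrm{Id}+R)\right]=\frac{\int_{\Phi(P(0))}\rho}{\int_{P(0)}\rho}\le1 .
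$$

Jensen's inequality, regularity and (5) now give

$$
\mathbb E\ln\det(\mathrm{Id}+R)\le\mathbb E\ln\frac{\rho(Y)}{\rho(\Phi(Y))}\le\sqrt{A\theta r\,\mu(2r)}\le\theta^2\mu(2r)+\frac{Ar}{4\theta}.
$$

Together with (6), this yields $2\mu(r)\le(1+2\theta)\mu(2r)+Ar/(4\theta^2)$, which is (4).

*Step 4: iteration.* Apply (4) with $r=\eta,2\eta,\dots,2^{J-1}\eta$. Using $(1+1/J)^J\le e$ and $\mu\le n/p$, we get

$$
\mu(\eta)\le e\Big(\frac n{p\,2^J}+\frac{AJ^3\eta}2\Big)\le e\Big(\frac1{64p}+\frac1{20J}\Big).
$$

If some $\nu\in\mathcal N_p$ has $\nu^\top Y\le\psi_\nu+\eta$, then $s_j(Y)\le\eta$ for all $j$ in the support of $\nu$. In that case $K(Y,\eta)>1/2$, which has probability at most $2\mu(\eta)$ by Markov's inequality. Summing over the classes gives

$$
\Pr[Y\notin P(\eta)]\le2e\Big(\frac1{32}+\frac1{20}\Big)<\frac12 .\qquad∎
$$

### 4.2 Proof of the Bound

Lemmas 2 and 3 combine into a statement about arbitrary monotone payoffs.

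**Proposition 1.** *For $x\in\mathcal X$ and $\xi\in\Xi$, let $g_{x\xi}\le q_{x\xi}$ be nondecreasing real functions on $\mathbb R$. Suppose that each set $B_{x\xi}=\{b:g_{x\xi}(b)<q_{x\xi}(b)\}$ has measure at most $\varepsilon$. If $\omega$ is standard Gaussian, then*

$$
\Pr\Big[\min_x\max_\xi g_{x\xi}(b_{x\xi}(\omega))<\min_x\max_\xi q_{x\xi}(b_{x\xi}(\omega))\Big]\le CN\ln^5(2N)\,\varepsilon .
$$

*Proof.* Take $A$, $\Omega_x$ and $\rho_x$ from Lemma 2. Put $J=\lceil\log_2N\rceil+6$ and $\eta=1/(20AJ^4)$. Let $\Omega_{x\xi}$ be the set of $\omega$ for which $\xi$ is the first maximizer of $q_{x\xi}(b_{x\xi}(\omega))$. For each $x$, these sets partition $\mathbb R^N$. Let $\chi_{x\xi}(\omega)$ be the indicator of $b_{x\xi}(\omega)\in B_{x\xi}$.

Suppose that the event in the statement occurs at $\omega\in\Omega_x\cap\Omega_{x\xi}$. Then $g_{x\xi}(b_{x\xi}(\omega))$ is at most the smaller min-max value, and $q_{x\xi}(b_{x\xi}(\omega))$ is at least the larger one. Hence $\chi_{x\xi}(\omega)=1$, and the probability is at most

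$$
\sum_{x,\xi}\int_{\Omega_{x\xi}}\rho_x\,\chi_{x\xi}.
\tag{7}
$$

Fix $x$ and $\xi$. For $\xi'\ne\xi$, say that $\xi$ *beats* $\xi'$ at $(\beta,\beta')$ if $q_{x\xi}(\beta)>q_{x\xi'}(\beta')$, or if these values are equal and $\xi$ precedes $\xi'$. This relation persists when $\beta$ increases or $\beta'$ decreases. Let $\Omega^+$ be the set of $\omega$ for which $\xi$ beats every $\xi'\ne\xi$ at $(b_{x\xi}(\omega),\,b_{x\xi'}(\omega)+\eta)$. We claim that

$$
\int_{\Omega_{x\xi}}\rho_x\chi_{x\xi}\ \le\ 2\int_{\Omega^+}\rho_x\chi_{x\xi}\ \le\ \frac{4\varepsilon}\eta\int_{\Omega_{x\xi}}\rho_x .
\tag{8}
$$

*The first inequality.* It is trivial if $n_p=0$. Otherwise define an injective linear map $G:\mathbb R^{n_p}\to\mathbb R^N$ by

$$
Gv=\big(-\xi^\top v,\ \ 0,\ \ ((2\xi_j-1)v_j)_j\big).
$$

Then $\|Gv\|_1\le2\|v\|_1$ and $b_{x\xi'}(Gv)=-\sum_j|\xi'_j-\xi_j|\,v_j$. In particular, $b_{x\xi}$ and $\chi_{x\xi}$ are constant on each affine subspace $\omega+G\mathbb R^{n_p}$.

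Fix such a subspace. For $\xi'\ne\xi$, let $\nu$ be the 0/1 vector with entries $|\xi'_j-\xi_j|$, and let

$$
\psi_\nu=\inf\{r\in\mathbb R:\ \xi\text{ beats }\xi'\text{ at }(b_{x\xi}(\omega),\,b_{x\xi'}(\omega)-r)\}.
$$

If some $\psi_\nu$ is $+\infty$, the subspace misses $\Omega_{x\xi}$. Otherwise, discard the vectors with $\psi_\nu=-\infty$ and form $P(\cdot)$ from the rest. The set $\{v:\omega+Gv\in\Omega_{x\xi}\}$ agrees with $P(0)$ up to a null set, and $\{v:\omega+Gv\in\Omega^+\}$ contains $P(\eta)$. The function $v\mapsto\rho_x(\omega+Gv)$ is $2A$-regular, and it is integrable on almost every subspace. Lemma 3 and Fubini's theorem give the first inequality.

*The second inequality.* Let $\mathbf e_0=(1,0,0)$. If $\omega\in\Omega^+$ and $0\le r\le\eta$, then $\omega+r\mathbf e_0\in\Omega_{x\xi}$. Also $\rho_x(\omega)\le2\rho_x(\omega+r\mathbf e_0)$, because $\sqrt{A\eta}\le\ln2$. Averaging over $r$ and translating gives

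$$
\int_{\Omega^+}\rho_x\chi_{x\xi}\le\frac2\eta\int_{\Omega_{x\xi}}\rho_x(\omega)\int_0^\eta\chi_{x\xi}(\omega-r\mathbf e_0)\,dr\,d\omega\le\frac{2\varepsilon}\eta\int_{\Omega_{x\xi}}\rho_x .
$$

This proves (8). Summing over $\xi$ and then over $x$, we bound (7) by $20\varepsilon/\eta=400AJ^4\varepsilon$. This is at most $CN\ln^5(2N)\,\varepsilon$ for an absolute constant $C$. ∎

*Proof of Theorem 1.* Let $\mathbf e_I$ be the indicator vector of $I$, and let $\tau=\sigma/\sqrt k$. The noise in each of the $N$ columns of $[\,h_0\ \ {-T}\ \ H\,]$ is the sum of two independent parts. One is $\tau\mathbf e_I$ times a standard Gaussian variable, and the other is orthogonal to $\mathbf e_I$. Condition on all the orthogonal parts. Then

$$
h_0+H\xi-Tx=h_{x\xi}+\tau\,b_{x\xi}(\omega)\,\mathbf e_I,
$$

where the vectors $h_{x\xi}$ are fixed and $\omega$ is standard Gaussian in $\mathbb R^N$. Define

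$$
\bar q_{x\xi}(b)=\inf_{y\in\mathcal Y}\{c(\xi)^\top x+d(\xi)^\top y:\ Wy\ge h_{x\xi}+\tau b\,\mathbf e_I\},\qquad q_{x\xi}=\min\{\bar q_{x\xi},u\}.
$$

The function $q_{x\xi}$ is nondecreasing with values in $[\ell,u]$. Let $g_{x\xi}$ be obtained from it by Lemma 1, with $\kappa=\lambda\tau/\gamma$. The two functions differ on a set of measure at most

$$
\varepsilon=\frac{u-\ell}\kappa=\frac{\sqrt k\,\gamma\,(u-\ell)}{\sigma\lambda}.
$$

Suppose that $\mathcal E$ occurs. Let $(y,z)$ be feasible for $\mathcal L(x,\xi,\lambda)$, and put $r=\gamma\|z-\xi\|_1/\tau$. Since $\|H\|\le\gamma$ and the rows of $H$ outside $I$ vanish, we have $Hz\ge H\xi-\tau r\,\mathbf e_I$. The objective value of $(y,z)$ is therefore at least $q_{x\xi}(b_{x\xi}(\omega)-r)+\kappa r$. Hence

$$
\mathcal L(x,\xi,\lambda)\ge g_{x\xi}(b_{x\xi}(\omega)).
$$

Since $V\le u$, truncation at $u$ does not change $V$. We conclude that

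$$
\min_x\max_\xi g_{x\xi}(b_{x\xi}(\omega))\le F(\lambda)<V=\min_x\max_\xi q_{x\xi}(b_{x\xi}(\omega)).
\tag{9}
$$

Proposition 1 bounds the conditional probability of (9). Averaging over the conditioning completes the proof. ∎

**Remark 1.** Suppose that $\mathcal X$ is a single point, not necessarily binary, chosen independently of the noise. After conditioning on $T$, the same proof applies with $N=n_p+1$. This gives a counterpart of Theorem 1 of LS that needs neither integrality nor total unimodularity.

## 5 Sharpness and Consequences

We now show that the bound is tight, improve it for continuous recourse, and relate it to the algorithms of LS.

### 5.1 A Matching Lower Bound

The next theorem shows that, apart from the logarithms, the dependence on $k$, $N$ and $\sigma\lambda$ in Theorem 1 cannot be improved. The instance is a lexicographic knapsack problem. Beier and Vöcking (2004) use such problems to bound the number of Pareto-optimal solutions from below.

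**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $k\ge1$ and $\Lambda>0$. For every sufficiently small $\sigma$, there is an instance with $N=n+2$, $k$ perturbed rows and $\ell=0$ such that, for $u=\gamma=2$ and $\lambda=\Lambda/\sigma$,*

$$
\Pr[\mathcal E]\ge\frac13\left(1-\exp\Big(-\frac{\sqrt k\,n}{80\,\sigma\lambda}\Big)\right).
$$

*Proof.* Take the objective and the uncertainty set of (1). Add free variables $y_1,\dots,y_k$ of cost zero. The perturbed rows are $y_i\ge(h_0+H\xi)_i$ for $i=1,\dots,k$, and there is one fixed row $ky\ge y_1+\dots+y_k$.

Eliminating $y_1,\dots,y_k$ gives exactly (1), where $t$ and $-w_j$ are the averages of $h_0$ and of column $j$ of $H$ over the perturbed rows. These averages are independent Gaussian variables with standard deviation $\tau=\sigma/\sqrt k$. Let the nominal entries of $H$ in these rows be $-1$ in column zero and $0$ elsewhere. Choose the nominal $h_0$ so that

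$$
S_0=t+\sum_{j=1}^n\max\{0,-w_j\}
$$

has mean $2\tau\sqrt{n+1}$.

If $S_0>0$, then $\xi^*$ exists and is found greedily. It contains every item $j\ge1$ of negative weight, and it takes each item of positive weight that fits when its turn comes. Its slack is therefore $S=S_n$, where

$$
S_j=\begin{cases}S_{j-1}-w_j&\text{if }0<w_j<S_{j-1},\\ S_{j-1}&\text{otherwise.}\end{cases}
$$

Consider the following three events.

1. $0<S_0<4\tau\sqrt{n+1}$.
2. At least $8\sqrt{n+1}$ of $w_1,\dots,w_{\lfloor n/2\rfloor}$ lie in $(\tau/2,\tau)$.
3. At least $n/8$ of $w_{\lfloor n/2\rfloor+1},\dots,w_n$ are positive.

The variance of $S_0$ is at most $(n+1)\tau^2$, so the first event has probability at least $3/4$ by Chebyshev's inequality. The probabilities of the other two depend only on $n$ and tend to one. For $n\ge n_0$, all three hold with probability at least $1/2$.

While the slack exceeds $\tau$, each weight in $(\tau/2,\tau)$ reduces it by more than $\tau/2$. The first two events therefore imply $0<S_{\lfloor n/2\rfloor}\le\tau$.

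Now condition on $t$, on the first half of the weights, on the signs of the others, and on the values of the negative ones. This determines the three events; suppose that they hold. The remaining positive weights are independent and half-normal, with density at least $0.4/\tau$ on $(0,\tau)$.

Put $\delta=1/(4\lambda)$. Whenever the current slack lies in $(\delta,\tau]$, the next positive weight moves it into $(0,\delta]$ with probability at least $0.4\,\delta/\tau$. Once there, it stays there. Hence

$$
\Pr[\,0<S\le\delta\,]\ge\frac12\left(1-\exp\Big(-\frac{n\delta}{20\tau}\Big)\right)=\frac12\left(1-\exp\Big(-\frac{\sqrt k\,n}{80\Lambda}\Big)\right).
$$

This bound does not depend on $\sigma$. For small $\sigma$ we have $\lambda\ge1$. As $\sigma\to0$, with probability tending to one we also have $w_0\ge1/2$, $\|H\|\le2$, and $t-w^\top\xi\le1$ on $\Xi$. The theorem now follows from (2). ∎

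### 5.2 Continuous Recourse

Example 1 relies on an integer recourse variable. With convex recourse, no noise is needed in $H$, and the number of uncertain parameters drops out of the bound.

**Theorem 3.** *Suppose that $\mathcal X\subseteq\{0,1\}^{n_1}$ and that $\mathcal Y$ is convex. Perturb only $h_0$ and $T$ in the rows of $I$. Then*

$$
\Pr[\mathcal E]\le2C\sqrt k\,(n_1+1)\ln^5(2n_1+2)\,\frac{\gamma\,(u-\ell)}{\sigma\lambda}.
$$

*Proof.* Follow the proof of Theorem 1, with $H\xi$ absorbed into $h_{x\xi}$. The argument $b=\omega_0+\omega_1^\top x$ no longer depends on $\xi$, and each $\bar q_{x\xi}$ is convex. Define

$$
M_x=\max_\xi\bar q_{x\xi},\qquad q_x=\min\{M_x,u\},\qquad g_x=\max_\xi g_{x\xi}.
$$

We claim that $g_x(b)<q_x(b)$ implies

$$
M_x(b-\varepsilon)<u\le M_x(b+\varepsilon).
\tag{10}
$$

Indeed, for each $\xi$ there is then an $r\ge0$ with $\bar q_{x\xi}(b-r)+\kappa r<\min\{M_x(b),u\}$. Since $\ell+\kappa\varepsilon=u$, we have $r<\varepsilon$, and the first inequality follows.

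The second inequality is clear if $M_x(b)\ge u$. Otherwise take $\xi$ attaining $M_x(b)$. Then $\bar q_{x\xi}(b)-\bar q_{x\xi}(b-r)>\kappa r$, and convexity gives $\bar q_{x\xi}(b+\varepsilon)\ge\ell+\kappa\varepsilon=u$.

As $M_x$ is nondecreasing, the points satisfying (10) lie in an interval of length $2\varepsilon$. The result follows from (9) and Proposition 1, applied to $g_x$ and $q_x$ with $n_p=0$. ∎

### 5.3 Implications for the *Ex Post* Check

The algorithms of LS use $\mathcal L$ in place of $\mathcal Q$, and verify only the final first-stage decision. By Example 3, a moderate multiplier may be inexact at other decisions. The next result shows that this is harmless.

**Corollary 1.** *In the setting of Theorem 1, suppose also that the constant term $c(0)$ of the affine function $c(\cdot)$ is drawn independently from a distribution with a density, and that $\ell$ is valid for all its realizations. Then, except on an event whose probability satisfies the bound of Theorem 1, the following holds whenever $V\le u$ and $\|H\|\le\gamma$. If $\hat x\in\mathcal X$ and $\hat\lambda\ge\lambda$ satisfy*

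$$
UB:=\max_{\xi\in\Xi}\mathcal L(\hat x,\xi,\hat\lambda)\le LB
$$

*for some valid lower bound $LB\le V$, then $\hat x$ is optimal and $UB=\max_{\xi\in\Xi}\mathcal Q(\hat x,\xi)=V$.*

*Proof.* Apply Theorem 1 conditionally on $c(0)$. Outside $\mathcal E$, we have $F(\lambda)=V$. The function $x\mapsto\max_\xi\mathcal L(x,\xi,\lambda)$ equals $c(0)^\top x$ plus a term that does not depend on $c(0)$. Almost surely, its finite values are therefore distinct.

Every optimal decision $x^*$ minimizes this function, because its value at $x^*$ is at most $V=F(\lambda)$. So does $\hat x$, because

$$
F(\lambda)\le\max_\xi\mathcal L(\hat x,\xi,\lambda)\le UB\le LB\le V=F(\lambda).
$$

Hence $\hat x=x^*$ and $UB=V$. ∎

Thus a run that starts from the multiplier of Theorem 1 and closes its gap will, with high probability, be confirmed by an exact evaluation of its final decision. This does not depend on the necessary condition that LS test in their inner loop, and it supports their advice to verify only at the end. Example 2 points to continuous first-stage decisions as the case in which noise gives no such protection.

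Our results have two limitations. First, the perturbation does not preserve zero coefficients or equality constraints in the rows of $I$, and we do not treat the indicator formulation $\mathcal P_{\mathcal I}$. The theorems therefore do not apply literally to the benchmark instances of LS. Second, the constant $C$ that our proof gives is large, and we do not know whether the factor $\ln^5(2N)$ can be removed.
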